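\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Model-Free Safety Critical Control without Communication:\\
Polynomial Sensing Bounds Using Barrier Values and a Secret Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether agents that measure only the values of their own control barrier functions (CBFs) need a communication network to stay safe among uncontrollable agents. The dynamics and barrier gradients are unknown, the inputs are bounded, and the uncontrollable agents may react instantly to every input. We assume that the centralized robust CBF condition holds strictly, with known margins and a known rate bound. The controllable agents know who takes part in each constraint, and they share a clock and an offline random seed hidden from the uncontrollable agents. We construct a controller that sends no messages and, from any initial state with a prescribed buffer, maintains safety with high probability over a prescribed horizon. If each constraint involves a bounded number of controllable agents, the required sampling rate and sensor precision are polynomial in the number of constraints and the inverse margins, for every network topology. The reason is that a barrier cannot be driven down for long without delivering new information to the agents that measure it. When these agents obtain identical readings, the dependence on the input tolerance matches, up to logarithmic factors, a lower bound for centralized model-free controllers. The bounds do not cover computation time.
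\end{abstract}

\section{INTRODUCTION}
Control barrier functions (CBFs) turn a safety requirement into an inequality on the control input \cite{Ames}. In a multi-agent system (MAS), one such inequality usually contains the inputs of several agents. It can be divided among them by a fixed rule \cite{Wang} or by online negotiation \cite{Tan,Mestres}. The recent method in \cite{Li} keeps the negotiated local problems feasible under input bounds when the centralized problem is uniformly strictly feasible. It uses a model and continual message exchange.

Uncontrollable agents take no part in such a negotiation. Peng, Wang, Yan and Yu \cite{Peng} treat them by combining a distributed observer with a reconstructed CBF. Their scheme uses a model, a connected communication graph, and the \emph{measured value of the barrier}, such as a range. Its analysis takes the feasibility of the local programs and the boundedness of the resulting control action as given. The third resource suggests a basic question. If barrier values are measured anyway, how much is lost by giving up the other two?

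Existing results remove these resources separately. The local filters in \cite{DallAnese} need no coordination and come with bounds on the loss of safety. In \cite{Nguyen}, agents infer constraints from each other's filtered actions. The model-free construction in \cite{Lanza} uses funnel control and concerns a single system. When neither a model nor messages are available, the natural approach is to search through candidates, as in universal stabilization \cite{Martensson}. However, the number of joint inputs is exponential in the number $N$ of agents. For static constraints with truthful one-bit feedback, the general bound for the communication-free solver in \cite{Duffy} is exponential in $N^2$.

Another approach is to signal through the plant. This idea goes back at least to \cite{Witsenhausen} and is used in multi-player bandits \cite{Boursier}, also against adversaries with limited ability to jam \cite{Shi}. Here the uncontrollable agents may cancel or imitate the effect of a signal, so no communication rate can be guaranteed.

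\textbf{Contributions:} We show that safety does not need a guaranteed rate. It is enough that information arrives whenever a barrier is being lost.
\begin{itemize}
\item We design a model-free controller without communication for nonlinear MASs with bounded inputs (Theorem \ref{th:safe}). It requires strict centralized feasibility with known constants, known participant sets, a common clock, a secret shared seed and an initial buffer. It is safe with high probability over a prescribed horizon. Suppose that there are $K$ constraints, each involving at most $s$ controllable agents, and that $q$ points approximate the input set to the required tolerance. For fixed $s$, the sampling rate and sensor precision are polynomial in $K$ and $q$ on every topology, although there are $q^N$ joint inputs.
\item If the participants of each constraint obtain the same reading, the dependence on $q$ is $q^s$ up to logarithmic factors. This includes the exact measurements of \cite{Peng}. A centralized model-free controller that receives all readings also needs order $q^s$ (Theorem \ref{th:lower}), so communication cannot improve this exponent. For arbitrary bounded reading errors, our exponent is $3s$.
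\end{itemize}

Several ingredients are classical. Learning from failed trials is studied in \cite{Bei}, and the exchange of refuted assignments in \cite{Yokoo}. Secret randomness is used against jamming in \cite{Blackwell} and against sensor attacks in \cite{Kumar}. Our telescoping step is a hybrid argument \cite{Goldwasser}. The new step combines them so that every sustained decrease of a barrier advances a search of polynomial length (Theorem \ref{th:alarms}).

Section \ref{sec:2} formulates the problem. Section \ref{sec:3} presents the controller, its analysis and the lower bound. Section \ref{sec:4} treats a multi-robot example, and Section \ref{sec:5} concludes.

\textbf{Notation}: The Euclidean norm is $\|\cdot\|$. For a tuple $a$ and an index set $S$, we write $a_S=(a_i)_{i\in S}$. Square brackets, as in $c[n]$, indicate sampled signals.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
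\label{sec:2}

\subsection{Constraint Structure}
The controllable agents form the set $\mathcal N=\{1,\dots,N\}$. Constraint $k\in\{1,\dots,K\}$ has a nonempty set $S_k\subseteq\mathcal N$ of \emph{members}. It may also involve any number of uncontrollable agents. Define
\[
\mathcal I_k=\{k': S_{k'}\cap S_k\neq\emptyset\},
\]
and let $s=\max_k|S_k|$ and $\Delta=\max_k|\mathcal I_k|\le K$. There is no communication graph.

\subsection{System Dynamics and Control Barrier Functions}
Consider the MAS
\begin{equation}
\label{eq:sys}
\dot x=F(x,u,w),\qquad u\in U^N,\quad w\in W,
\end{equation}
where $x$ stacks the states of all agents, $u_i$ is the input of agent $i\in\mathcal N$, and $w$ collects the inputs of the uncontrollable agents. The sets $U\subset\mathbb R^m$ and $W$ are compact, and $U$ has nonempty interior. The map $F$ is continuous, and locally Lipschitz in $x$ uniformly in $(u,w)$.

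Continuously differentiable barriers $h_1,\dots,h_K$ define the safe set
\[
\mathcal C=\{x: h_k(x)\ge0\text{ for all }k\}.
\]
The rate $\Gamma_k(x,u,w)=\frac{\partial h_k}{\partial x}F(x,u,w)$ depends on $u$ only through $u_{S_k}$.

\subsection{Problem Statement}
Slot $n$ is the time interval $[nT_s,(n+1)T_s]$, where $T_s$ is the sampling period. At its start, each member $i$ of constraint $k$ obtains a reading
\begin{equation}
\label{eq:read}
y_{ik}[n]=h_k(x(nT_s))+e_{ik}[n],\qquad |e_{ik}[n]|\le\nu.
\end{equation}
The readings are \emph{common} if $e_{ik}=e_{jk}$ for all $k$ and $i,j\in S_k$. Agent $i$ then computes a \emph{command} $c_i[n]\in U$. During the slot it either holds this command or applies a nominal input $u_{i,\mathrm{nom}}(t)\in U$.

The control objective is as follows:
\begin{itemize}
\item Keep $x$ in $\mathcal C$, with each agent using only its own readings online and overriding its nominal input only near the boundary of one of its constraints;
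\item Do so with $1/T_s$ and $1/\nu$ polynomial in the size of the network.
\end{itemize}
We work under four assumptions.

\begin{assumption}
\label{as:1}
No solution has a finite escape time within $\mathcal C$, and $|\Gamma_k|\le\Lambda$ on $\mathcal C\times U^N\times W$ for all $k$.
\end{assumption}

\begin{assumption}
\label{as:2}
There are $\epsilon,\tau>0$ and $\mu\in(0,\Lambda]$ such that each $\xi\in\mathcal C$ has an input $a\in U^N$ with the following property. If $x$ is reachable from $\xi$ within time $\tau$ without leaving $\mathcal C$, $h_k(x)\le2\mu\tau$, and $\|u_i-a_i\|\le\epsilon$ for all $i\in S_k$, then
\[
\Gamma_k(x,u,w)\ge\mu\quad\text{for all }w\in W.
\]
\end{assumption}

\begin{assumption}
\label{as:3}
The controllable agents know $U$, the sets $S_k$ and the constants $\epsilon,\mu,\tau,\Lambda,\nu$. They share a clock and a random sequence drawn offline, called the \emph{seed}.
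\end{assumption}

\begin{assumption}
\label{as:4}
There is a random element $\omega$, independent of the seed, that determines $x(0)$ and $e[0]$. The signals $w$ and $u_{\mathrm{nom}}$ in slot $n$, and the errors $e[n+1]$, are measurable functions of $\omega$ and the commands $c[0],\dots,c[n]$ of all agents.
\end{assumption}

\begin{remark}
The agents do not know $F$, $W$, the functions $h_k$, any state, or the input $a$. Assumption \ref{as:4} lets the uncontrollable agents know the plant and the control law, observe the state and the \emph{current} commands, and choose the reading errors. They lack only direct access to the seed. Unlike in \cite{Peng}, a bound on the barrier rates must be known.
\end{remark}

The first lemma derives Assumptions \ref{as:1} and \ref{as:2} from the strict centralized robust CBF condition. The nonstrict version of this condition is necessary for any continuous state feedback to make $\mathcal C$ invariant for all $w$.

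\begin{lemma}
\label{lem:cbf}
Suppose that $\mathcal C$ is compact, and that each $\xi\in\mathcal C$ has an $a\in U^N$ with $\Gamma_k(\xi,a,w)>0$ for all $w\in W$ and all $k$ with $h_k(\xi)=0$. Then Assumptions \ref{as:1} and \ref{as:2} hold.
\end{lemma}
\begin{proof}
Fix $\xi$ and its input $a$. By continuity and compactness, there is $\varrho_\xi>0$ with the following property. If $\|x-\xi\|\le2\varrho_\xi$ and $h_k(x)\le\varrho_\xi$, then $h_k(\xi)=0$, and $\Gamma_k(x,u,w)\ge\varrho_\xi$ whenever $\|u_i-a_i\|\le\varrho_\xi$ for all $i\in S_k$.

Cover $\mathcal C$ by finitely many open balls with centers $\xi$ and radii $\varrho_\xi$, and let $\varrho$ be the least radius. Take $\epsilon=\mu=\varrho$. Take $\tau\le1/2$ so small that solutions in $\mathcal C$ move by at most $\varrho$ in time $\tau$. Each initial state can then use the input of a ball containing it. Finally, $\Lambda$ exists by compactness.
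\end{proof}

\begin{lemma}[\cite{Freedman}]
\label{lem:fr}
Let $Y_1,\dots,Y_M$ be martingale differences with $|Y_n|\le2$, whose conditional variances sum to at most $V$. For $d>0$,
\[
\Pr\Big[\Big|\sum_nY_n\Big|\ge d\Big]\le2\exp\Big(-\frac{d^2}{2V+4d/3}\Big).
\]
\end{lemma}

\section{MAIN RESULTS}
\label{sec:3}
We first study a discrete problem. At the end of slot $n$, member $i$ of constraint $k$ receives a bit $r_{ik}[n]$, and the value $1$ is called an \emph{alarm}. The alarms are \emph{seed-blind} if each $r_{ik}[n]$ is a measurable function of $\omega$ and $c[0],\dots,c[n]$. They are \emph{common} if $r_{ik}=r_{jk}$ for all $k$ and $i,j\in S_k$. Section \ref{sec:ctrl} generates alarms from the readings.

\subsection{Design of the Probing Protocol}
Fix a set $A\subset U$ of $q\ge2$ points such that every point of $U$ is within distance $\epsilon$ of $A$. One can take $q=O(\epsilon^{-m})$ as $\epsilon\to0$.

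A \emph{record} is a pair $(k,\alpha)$ with $\alpha\in A^{S_k}$. It states that the commands $\alpha$ have failed for constraint $k$. The number of possible records is $R\le Kq^s$. For a set $\mathcal L$ of records, let $\mathrm{sol}(\mathcal L)$ be the lexicographically first $a\in A^N$ such that
\[
(k,a_{S_k})\notin\mathcal L\quad\text{for all }k,
\]
or a fixed default if there is none. A central controller could apply $\mathrm{sol}(\mathcal L)$ and add one record per failure. The difficulty here is that different agents hold different records.

Slots are grouped into \emph{epochs} of $M$ slots, and epochs into \emph{frames} of $E$ epochs. Agent $i$ keeps a set of records $\mathcal L_{ik}$, called a \emph{ledger}, for each of its constraints. Ledgers are emptied at the start of each frame and otherwise change only at the ends of epochs. Define
\begin{equation}
\label{eq:base}
\mathcal L_i=\bigcup_{k:\,i\in S_k}\mathcal L_{ik},\qquad v_i=\mathrm{sol}(\mathcal L_i)_i.
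\end{equation}
We call $v_i$ the \emph{baseline} of agent $i$.

In each epoch, constraint $k$ has a set $\mathcal A_k\subseteq A^{S_k}$ of \emph{references}. Each member $j$ has a word $z_{jk}\in\{\pm1\}^B$, which we extend by the pilot symbol $z_{jk}(0)=1$. These objects are chosen in one of two modes.
\begin{itemize}
\item \emph{General mode.} Set $\mathcal A_k=A^{S_k}$ and $B=R$. The word $z_{jk}$ encodes the set $\mathcal L_j$, with one symbol per record.
\item \emph{Common mode}, used only with common alarms. The only reference is $\mathrm{sol}(\mathcal L_{jk})_{S_k}$, and $B=\lceil\log_2R\rceil$. The word $z_{jk}$ encodes the first record of $\mathcal L_j\setminus\mathcal L_{jk}$, or a fixed record if this set is empty.
\end{itemize}
In the common mode, all members apply the updates below to the same data. Hence $\mathcal L_{jk}$ and the reference do not depend on $j$.

The seed assigns a \emph{label} $\lambda_k[n]$ to each constraint and slot, independently over $k$ and $n$. A label is either \emph{idle} or one of the following \emph{active} labels.
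\begin{itemize}
\item A \emph{test} $\alpha\in\mathcal A_k$. It tells each member $i$ to command $\alpha_i$.
\item A \emph{signal} $(\alpha,j,\ell,\sigma)$, where $\alpha\in\mathcal A_k$, $j\in S_k$, $0\le\ell\le B$ and $\sigma=\pm1$. It tells members $i<j$ to command $\alpha_i$ and members $i>j$ to command $v_i$. It tells $j$ to command $v_j$ if $\sigma=z_{jk}(\ell)$, and $\alpha_j$ otherwise.
\end{itemize}
Each active label has probability $p$. In the common mode, the field $\alpha$ is only a placeholder for the current reference, so labels can be drawn offline in both modes.

If exactly one of the constraints of agent $i$ has an active label, the agent follows that label. Otherwise it commands $v_i$. A slot is \emph{clear} for $k$ if all constraints in $\mathcal I_k\setminus\{k\}$ are idle. It is \emph{quiet} for $k$ if $k$ is idle as well. Every member can read both properties from the seed.

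Using only the clear slots of the epoch, member $i$ computes two kinds of statistics. The count $C_{ik}(\alpha)$ is the sum of $r_{ik}[n]$ over slots with test $\alpha$. The correlation $D_{ik}(\alpha,j,\ell)$ is the sum of $\sigma r_{ik}[n]$ over slots with a signal $(\alpha,j,\ell,\sigma)$, $\sigma=\pm1$. It then updates $\mathcal L_{ik}$:
\begin{itemize}
\item[U1)] If $C_{ik}(\alpha)>0$, add $(k,\alpha)$.
\item[U2)] If $D_{ik}(\alpha,j,0)\ge2\zeta pM$, \emph{accept} $(\alpha,j)$. Decode the word of signs of $D_{ik}(\alpha,j,\ell)$, $1\le\ell\le B$, and add the records it encodes. Invalid words are ignored.
\end{itemize}

The number of active labels of a constraint is at most $Z$, where $Z=q^s(1+2s(B+1))$ in the general mode and $Z=1+2s(B+1)$ in the common mode. For $\delta\in(0,1/2]$, the parameters are
\begin{gather}
\eta=\frac{\mu}{4\Lambda},\quad \zeta=\frac{\eta}{16s},\quad p=\frac{\eta}{8\Delta Z},\quad E=\Big\lceil\frac{2sR}{\eta}\Big\rceil,\notag\\
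M=\Big\lceil\frac{6}{\zeta^2p}\ln\frac{3EKsZ}{\delta}\Big\rceil,\qquad P=EM.
\label{eq:par}
\end{gather}
Since $K$, $s$ and $q^s$ are at most $R$, the number of slots in a frame satisfies
\begin{equation}
\label{eq:P}
P=O\Big(s^4\Delta\,\frac{\Lambda^4}{\mu^4}\,\Psi\,\ln\frac{Kq^s\Lambda}{\mu\delta}\Big),
\end{equation}
where the implied constant is absolute and
\[
\Psi=\begin{cases}K^2q^{3s}&\text{in the general mode},\\
Kq^s\ln(Kq^s)&\text{in the common mode}.\end{cases}
\]

The analysis uses the alarms that other commands would have caused. For $\beta\in A^{S_k}$, let $\rho_{ik}[n](\beta)$ be the value of $r_{ik}[n]$ when $c_{S_k}[n]$ is replaced by $\beta$, with $\omega$, the earlier commands and the other current commands unchanged. This is well defined for seed-blind alarms. Summing over the slots of one epoch, put
\[
\Phi_{ik}(\beta)=\sum_{n\text{ clear for }k}\rho_{ik}[n](\beta).
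\]
For a reference $\alpha$ and a member $j$, let $\beta_j^-$ equal $\alpha$ on members below $j$ and $v$ on the rest of $S_k$. Let $\beta_j^+$ be the same tuple with entry $j$ changed to $\alpha_j$. Define
\[
G_{ik}(\alpha,j)=\Phi_{ik}(\beta_j^-)-\Phi_{ik}(\beta_j^+).
\]
These differences telescope:
\begin{equation}
\label{eq:tel}
\sum_{j\in S_k}G_{ik}(\alpha,j)=\Phi_{ik}(v_{S_k})-\Phi_{ik}(\alpha).
\end{equation}

\begin{proposition}
\label{pr:1}
Let the alarms be seed-blind, and fix a frame. With probability at least $1-\delta$, the following hold in each of its epochs, for all $k$, $i,j\in S_k$ and $\alpha\in\mathcal A_k$:

1) fewer than $\eta M/4$ slots are not quiet for $k$;

2) if $\Phi_{ik}(\alpha)\ge\zeta M$, then $C_{ik}(\alpha)>0$;

3) if $G_{ik}(\alpha,j)\ge3\zeta M$, then $i$ accepts $(\alpha,j)$;

4) if $i$ accepts $(\alpha,j)$, then $v_j\ne\alpha_j$ and the decoded word is $z_{jk}$.
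\end{proposition}
\begin{proof}
Fix an epoch and a constraint $k$. Let $\mathcal F_n$ be generated by $\omega$, all labels before slot $n$, and the labels $\lambda_{k'}[n]$ with $k'\ne k$. This is a filtration, and $\lambda_k[n]$ is independent of $\mathcal F_n$.

The ledgers, the earlier commands, and the current commands of agents outside $S_k$ are $\mathcal F_n$-measurable. So are the function $\rho_{ik}[n]$ and the event that slot $n$ is clear for $k$. In a clear slot all members follow $\lambda_k[n]$ if it is active, and
\[
r_{ik}[n]=\rho_{ik}[n](c_{S_k}[n]).
\]

Given $\mathcal F_n$, a clear slot therefore contributes $p\,\rho_{ik}[n](\alpha)$ to $C_{ik}(\alpha)$ in expectation. The signal with $\sigma=z_{jk}(\ell)$ produces the commands $\beta_j^-$, and the opposite sign produces $\beta_j^+$. Thus the expected contribution to $D_{ik}(\alpha,j,\ell)$ is
\[
p\,z_{jk}(\ell)\big(\rho_{ik}[n](\beta_j^-)-\rho_{ik}[n](\beta_j^+)\big).
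\]
Each contribution is $\mathcal F_{n+1}$-measurable, lies in $\{-1,0,1\}$, and is nonzero with conditional probability at most $2p$. Apply Lemma \ref{lem:fr} with $V=2pM$ and $d=\zeta pM$. Each of the inequalities
\begin{align}
|C_{ik}(\alpha)-p\,\Phi_{ik}(\alpha)|&<\zeta pM,\label{eq:c1}\\
|D_{ik}(\alpha,j,\ell)-p\,z_{jk}(\ell)G_{ik}(\alpha,j)|&<\zeta pM\label{eq:c2}
\end{align}
then fails with probability at most $2\mathrm e^{-\zeta^2pM/6}$. A frame has at most $EKsZ$ such statistics.

Slots fail to be quiet for $k$ independently, each with probability at most $\Delta Zp=\eta/8$. By the Chernoff bound, 1) fails for a given epoch and constraint with probability at most $\mathrm e^{-\eta M/24}\le\mathrm e^{-\zeta^2pM/6}$. The total failure probability is thus at most $3EKsZ\,\mathrm e^{-\zeta^2pM/6}\le\delta$.

Outside this event, 2) follows from \eqref{eq:c1}, and 3) follows from \eqref{eq:c2} with $\ell=0$. If $i$ accepts $(\alpha,j)$, then \eqref{eq:c2} with $\ell=0$ gives $G_{ik}(\alpha,j)>\zeta M$. Hence $\beta_j^-\ne\beta_j^+$, that is, $v_j\neq\alpha_j$. Moreover, for every $\ell$,
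\[
z_{jk}(\ell)D_{ik}(\alpha,j,\ell)>p\,G_{ik}(\alpha,j)-\zeta pM>0,
\]
which proves 4).
\end{proof}

\subsection{A Bound on the Number of Alarms}
A slot is \emph{bad} for $k$ if all members of $k$ receive an alarm for $k$. A frame is \emph{consistent} if there is $a^*\in A^N$ such that, for all its slots, all $k$ and all $i\in S_k$,
\begin{equation}
\label{eq:cons}
c_{S_k}[n]=a^*_{S_k}\quad\Longrightarrow\quad r_{ik}[n]=0.
\end{equation}
Under any other commands, alarms may be raised or withheld at will.

\begin{theorem}
\label{th:alarms}
Let the alarms be seed-blind, and also common if the common mode is used. Fix a frame. On the event of Proposition \ref{pr:1}, if the frame is consistent, then every constraint has at most $\eta P$ bad slots in it.
\end{theorem}
\begin{proof}
\emph{Step 1: the ledgers never exclude $a^*$.} Call a record $(k,\alpha)$ \emph{sound} if $\alpha\ne a^*_{S_k}$. We show by induction over the epochs that ledgers contain only sound records. They start empty. A record added by U1 is sound by \eqref{eq:cons}.

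Suppose that $(\alpha,j)$ is accepted in U2. By Proposition \ref{pr:1}.4), the decoded word is $z_{jk}$ and $v_j\ne\alpha_j$. In the general mode this word encodes $\mathcal L_j$. In the common mode, $v_j\ne\alpha_j$ forces $\mathcal L_j\ne\mathcal L_{jk}$, so the word encodes a record of $\mathcal L_j$. In both cases the added records are sound.

It follows that $a^*$ is a candidate in the definition of $\mathrm{sol}(\mathcal L)$ whenever $\mathcal L$ is a union of ledgers. The default is never used, and
\begin{equation}
\label{eq:new}
(k,\mathrm{sol}(\mathcal L)_{S_k})\notin\mathcal L.
\end{equation}

\emph{Step 2: a member that disagrees has a new record.} Fix $k$ and an epoch. We claim that there are a member $i$ and a union of ledgers $\mathcal L\supseteq\mathcal L_{ik}$ such that
\begin{itemize}
\item[(a)] $\alpha=\mathrm{sol}(\mathcal L)_{S_k}$ is a reference;
\item[(b)] for each member $j$ with $v_j\ne\alpha_j$, the word $z_{jk}$ encodes a record outside $\mathcal L$.
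\end{itemize}
In the common mode, take any member $i$ and $\mathcal L=\mathcal L_{ik}$. Both properties follow from the definitions, as in Step 1.

In the general mode, take a member $i$ with the least $|\mathcal L_i|$, and let $\mathcal L=\mathcal L_i$. Property (a) is automatic. If $v_j\ne\alpha_j$, then $\mathcal L_j\ne\mathcal L$ by \eqref{eq:base}. Since $|\mathcal L_j|\ge|\mathcal L|$, we get $\mathcal L_j\not\subseteq\mathcal L$, which is (b).

\emph{Step 3: many bad slots enlarge a ledger.} Call the epoch \emph{heavy} for $k$ if more than $\eta M/2$ of its slots are bad for $k$. By Proposition \ref{pr:1}.1), more than $\eta M/4$ of these are quiet. In a quiet slot the members command their baselines. With $i$ and $\alpha$ from Step 2, we obtain
\[
\Phi_{ik}(v_{S_k})>\eta M/4=4s\zeta M.
\]
If $\Phi_{ik}(\alpha)\ge\zeta M$, then U1 adds $(k,\alpha)$ to $\mathcal L_{ik}$ by Proposition \ref{pr:1}.2). This record is new by \eqref{eq:new}.

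Otherwise, the sum in \eqref{eq:tel} exceeds $(4s-1)\zeta M\ge3s\zeta M$. Some member $j$ then has $G_{ik}(\alpha,j)\ge3\zeta M$. By Proposition \ref{pr:1}.3) and 4), agent $i$ decodes $z_{jk}$ and $v_j\ne\alpha_j$. By (b), $\mathcal L_{ik}$ again gains a record.

\emph{Step 4: counting.} The sum $\sum_{i\in S_k}|\mathcal L_{ik}|$ does not decrease within the frame and is at most $sR$. Hence at most $sR$ epochs are heavy for $k$. By the choice of $E$, the number of bad slots is at most
\[
sRM+E\eta M/2\le\eta EM=\eta P.
\]
\end{proof}

\begin{remark}
The uncontrollable agents can stop all transmission by raising no alarms, but this does no harm. If they raise alarms at both the baseline and the reference, they refute the reference. If they treat the two differently, they react to some member that holds a new record, and their reaction transmits that record. They cannot confine their alarms to quiet slots, since some signals produce exactly the baseline commands.
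\end{remark}

\subsection{Design of the Safety Controller}
\label{sec:ctrl}
Choose a buffer $b\in(0,\mu\tau/2]$ and set
\begin{equation}
\label{eq:Ts}
T_s=\frac{2b}{\mu P},
\end{equation}
so that a frame lasts $2b/\mu\le\tau$. Agent $i$ sets $r_{ik}[n]=1$ exactly when
\begin{equation}
\label{eq:alarm}
y_{ik}[n]\le2b+\nu\ \text{ and }\ y_{ik}[n+1]-y_{ik}[n]<\tfrac34\mu T_s.
\end{equation}
It runs the probing protocol at all times. In slot $n$ it applies
\begin{equation}
\label{eq:u}
u_i=\begin{cases}
c_i[n],&\min_{k:\,i\in S_k}y_{ik}[n]\le2b+3\nu,\\
u_{i,\mathrm{nom}},&\text{otherwise}.
\end{cases}
\end{equation}
In particular, $u_i\in U$ always holds.

\begin{theorem}
\label{th:safe}
Consider the MAS \eqref{eq:sys} under Assumptions \ref{as:1}--\ref{as:4}, with the controller \eqref{eq:Ts}--\eqref{eq:u}. Use the general mode, or the common mode if the readings are common, and let $P$ be given by \eqref{eq:par}. Suppose that
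\[
\nu\le\frac{b}{4P}\quad\text{and}\quad h_k(x(0))\ge b\ \text{ for all }k.
\]
Then, for every integer $J\ge1$, with probability at least $1-J\delta$,
\[
h_k(x(t))\ge b/4\quad\text{for all }k\text{ and }t\in[0,2Jb/\mu].
\]
\end{theorem}
\begin{proof}
Since $P\ge2/\eta$, the parameters satisfy
\begin{equation}
\label{eq:aux}
\nu\le\frac{\mu T_s}{8},\qquad\Lambda T_s\le\frac b4,\qquad\eta P\Lambda T_s=\frac b2.
\end{equation}
For the analysis, set all alarms to zero from the first slot in which the state leaves $\mathcal C$. This does not alter the trajectory up to its exit. The resulting alarms are seed-blind by Assumption \ref{as:4}, and they are common if the readings are.

With probability at least $1-J\delta$, the event of Proposition \ref{pr:1} holds in each of the first $J$ frames. We work on this event. Consider one of these frames, and suppose that it starts with $h_k\ge b$ for all $k$.

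\emph{The frame is consistent.} Let $a$ be the input that Assumption \ref{as:2} assigns to the initial state of the frame. Choose $a_i^*\in A$ within distance $\epsilon$ of $a_i$. Suppose that $r_{ik}[n]=1$. Then the state has remained in $\mathcal C$ through slot $n$, and $h_k\le2b+2\nu$ at the start of the slot. Every member of $k$ therefore reads at most $2b+3\nu$ and applies its command. Throughout the slot,
\[
h_k\le2b+2\nu+\Lambda T_s\le3b\le2\mu\tau.
\]
If $c_{S_k}[n]=a^*_{S_k}$, then $h_k$ would increase by at least $\mu T_s$. Each of its readings would increase by at least $\mu T_s-2\nu\ge\frac34\mu T_s$, contrary to \eqref{eq:alarm}. Thus \eqref{eq:cons} holds, and Theorem \ref{th:alarms} applies.

\emph{The barriers stay positive.} Fix $k$ and a time $t$ in the frame up to which the state has remained in $\mathcal C$. Consider the slots of the frame completed by time $t$. By Theorem \ref{th:alarms} and \eqref{eq:aux}, the bad ones lower $h_k$ by at most $b/2$ in total. Any single slot, or part of one, lowers it by at most $b/4$.

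Suppose that a completed slot starts with $h_k\le2b$ and is not bad. Then some member satisfies the first condition in \eqref{eq:alarm} but not the second. Hence $h_k$ increases by at least $\frac34\mu T_s-2\nu\ge\frac12\mu T_s=b/P$ in that slot.

If some completed slot starts with $h_k>2b$, we count from the last such slot and obtain
\[
h_k(x(t))\ge2b-\tfrac b4-\tfrac b2-\tfrac b4=b.
\]
If there is no such slot, then $h_k(x(t))\ge b-\frac b2-\frac b4=\frac b4$. In this case, if $t$ is the end of the frame, at least $(1-\eta)P$ slots were not bad, so
\[
h_k(x(t))\ge b-\tfrac b2+(1-\eta)b\ge b.
\]

All barriers are thus at least $b/4$ for as long as the state remains in $\mathcal C$. By continuity, it cannot leave $\mathcal C$ during the frame. The next frame again starts with all barriers at least $b$, and induction completes the proof.
\end{proof}

The controller takes $P$ samples per frame and needs the precision $b/\nu=4P$. By \eqref{eq:P}, both are polynomial in $K$, $1/\epsilon$ and $\Lambda/\mu$ for fixed $s$ and $U$. Taking $\delta=\delta_0/J$ shows that they depend only logarithmically on the horizon and on the total failure probability $\delta_0$. With exact readings, as assumed in \cite{Peng}, the horizon can be infinite.

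\begin{corollary}
\label{cor:1}
Let Assumptions \ref{as:1}--\ref{as:4} hold with $\nu=0$, and let $h_k(x(0))\ge b$ for all $k$, where $0<b\le\mu\tau/2$. For every $\delta_0\in(0,1)$, there is a controller without communication that keeps all barriers at least $b/4$ for all $t\ge0$, with probability at least $1-\delta_0$. Its sampling rate grows logarithmically in time.
\end{corollary}
\begin{proof}
In frame $f=1,2,\dots$, use the common mode with $\delta=\delta_0/(2f^2)$ and the corresponding period \eqref{eq:Ts}. Every frame lasts $2b/\mu$, and the preceding proof applies to each. The failure probabilities sum to less than $\delta_0$.
\end{proof}

\subsection{A Lower Bound for Centralized Controllers}
A \emph{centralized model-free controller} knows the data in Assumption \ref{as:3}, receives all readings \eqref{eq:read}, and chooses all inputs. It may use randomness and unlimited memory, and it may vary the inputs within a slot.

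Let $A'\subset U$ be a largest set of points with mutual distances at least $4\epsilon$, and put $Q=|A'|^s$. As $\epsilon\to0$, both $Q$ and $q^s$ are of order $\epsilon^{-ms}$.

\begin{theorem}
\label{th:lower}
Fix the data in Assumption \ref{as:3} and a centralized model-free controller. Let $b\ge\max\{2\nu,\mu T_s\}$. Let $\pi$ be the infimum of its probability of remaining safe on $[0,2b/\mu]$, over all systems that satisfy Assumptions \ref{as:1}--\ref{as:2}, have common readings, and start with all $h_k=b$. Then:

1) if $\nu>0$, we have $\pi\le4b/(\nu Q)$;

2) if the inputs are held constant in each slot, we have $\pi\le2b/(\mu T_sQ)$, even for $\nu=0$.
\end{theorem}
\begin{proof}
For $a\in(A')^N$, consider $h_k(x)=x_k$ and
\begin{gather*}
\dot x_k=\mu-w_k\psi_k(u),\qquad w_k\in[0,2\mu],\\
\psi_k(u)=\mathrm{sat}\Big(\max_{i\in S_k}\frac{\|u_i-a_i\|}{\epsilon}-1\Big),
\end{gather*}
where $\mathrm{sat}$ is the projection onto $[0,1]$. This system satisfies Assumptions \ref{as:1} and \ref{as:2}. Choose $k$ with $|S_k|=s$. Set $w_k=2\mu$ and all other components of $w$ to zero. The other barriers equal $b+\mu t$ and are reported exactly. For barrier $k$, report the number within $\nu$ of $x_k$ that is closest to the ramp $b-\mu t$. We have
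\begin{equation}
\label{eq:ramp}
x_k(t)-(b-\mu t)=2\mu\int_0^t(1-\psi_k(u))\,dt'.
\end{equation}

Let $u^\circ$ be the input that the controller produces when barrier $k$ is always reported as the ramp. This input does not depend on $a$. Draw $a$ uniformly at random. Every point of $U$ is at distance less than $2\epsilon$ from at most one point of $A'$. Hence $\Pr[\psi_k(u^\circ(t))<1]\le1/Q$ for every $t$.

1) For $u=u^\circ$ and $t=2b/\mu$, the right side of \eqref{eq:ramp} has expectation at most $4b/Q$. By Markov's inequality, it exceeds $\nu$ with probability at most $4b/(\nu Q)$. If it does not, induction over the slots shows that the closed loop reports the ramp and applies $u^\circ$. Then $x_k(2b/\mu)\le-b+\nu<0$.

2) Let $n_0=\lfloor b/(\mu T_s)\rfloor+1\le2b/(\mu T_s)$. Except with probability at most $n_0/Q$, we have $\psi_k(u^\circ)=1$ in the first $n_0$ slots. In that case the ramp is exact and $x_k(n_0T_s)<0$.

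Both bounds hold on average over $a$, so each holds for some $a$.
\end{proof}

\begin{remark}
To succeed with probability $1/2$, a centralized controller needs $b/\nu\ge Q/8$. With held inputs, it also needs $Q/2$ samples in time $2b/\mu$. Fix all data other than $\epsilon$, $\nu$ and $T_s$. For common readings, Theorem \ref{th:safe} meets both requirements within a factor $O(\ln^2(1/\epsilon))$. The optimal exponent of $1/\epsilon$ is therefore $ms$, with or without communication, for every topology. A single barrier that involves all agents has $s=N$, and the worst-case cost is then exponential even with communication. Thus a bound on $s$ is necessary for a polynomial guarantee.
\end{remark}

\begin{remark}
Evaluating $\mathrm{sol}$ is a finite constraint satisfaction problem and may take exponential time. The results bound sampling and sensing only, and the constants in \eqref{eq:par} have not been optimized.
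\end{remark}

\section{CASE STUDY}
\label{sec:4}
We verify the assumptions analytically for a distance-keeping task of the kind considered in \cite{Peng}. No numerical simulation is reported. Consider $N\ge2$ planar robots and an uncontrollable robot $0$:
\[
\dot p_i=O_iu_i,\quad\|u_i\|\le1,\qquad\dot p_0=w,\quad\|w\|\le\tfrac14.
\]
The orthogonal matrices $O_i$ are unknown, so the robots have no common heading. Take any connected graph on $\mathcal N$ and add the edge $\{0,1\}$. Each edge carries the barrier $h_{ij}=1-\|p_i-p_j\|^2$, which its controllable endpoints measure by ranging. Thus $s=2$, and Assumption \ref{as:1} holds with $\Lambda=4$.

For a safe configuration $p^0$, let
\[
a_i=-O_i^T\Big(\frac{p_1^0-p_0^0}{2}+\frac{p_i^0-p_1^0}{2N}\Big).
\]
Connectivity gives $\|p_i^0-p_1^0\|\le N-1$, so $\|a_i\|\le1$. Take $\epsilon=1/(16N)$, $\mu=1/(8N)$ and $\tau=1/16$.

Consider an edge with initial relative position $d^0$. Let $d$ be its relative position at most $\tau$ later, and suppose that its barrier lies in $[0,2\mu\tau]$. Then $63/64\le\|d\|^2\le1$ and $\|d-d^0\|\le1/8$, so $d^Td^0\ge55/64$. If its controllable endpoints apply inputs within $\epsilon$ of $a$, then
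\begin{align*}
\dot h_{ij}&\ge d^Td^0/N-4\epsilon\ge\mu\qquad(i,j\ge1),\\
\dot h_{01}&\ge d^Td^0-2\epsilon-\tfrac12\ge\mu.
\end{align*}
Hence Assumption \ref{as:2} holds.

Here $q=O(N^2)$, $\Lambda/\mu=32N$ and $\Delta\le K\le N^2$, so $P$ is polynomial in $N$ in both modes. Under Assumptions \ref{as:3} and \ref{as:4}, and from an initial buffer $b$, Theorem \ref{th:safe} keeps every link with high probability. The robots use range measurements of polynomial rate and precision, with no bearings and no messages. An exhaustive search would have to consider $q^N=N^{\Theta(N)}$ joint inputs.

\section{CONCLUSION}
\label{sec:5}
Under strict centralized feasibility with known constants, agents that share a clock and a secret seed can maintain coupled safety constraints with high probability from their own barrier values alone. They need neither a model nor a communication network, even when the uncontrollable agents react instantly. For constraints with boundedly many members, the sampling rate and sensor precision are polynomial on every topology. With common readings, the exponent of the input tolerance equals the centralized one. It remains open whether the secret seed can be removed, and whether the exponent $3s$ for unequal readings can be lowered to $s$.

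\end{document}
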